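# Task Trade-offs without Gradient Conflicts: A Sharp Threshold at Regular Pareto Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) methods usually treat conflicting and dominating gradients as the sign that tasks compete. Senushkin et al. measure both effects by the condition number of the gradient matrix. In this work, we determine when a trade-off forces these effects at all. We consider $T\ge2$ smooth losses near a regular piece of their Pareto set, such as the whole Pareto set of a strongly convex problem whose gradient matrix has rank $T-1$ there. Let $p$ be the rank of the Hessian of the weighted loss.

If $p\ge 2T-1$, an arbitrarily small homeomorphic change of parameters gives a Lipschitz gradient matrix that, at every nearby point, either vanishes or has condition number at most $1+\varepsilon$. The gradients can also be made almost parallel instead. If $p\le 2T-2$, every change of parameters with Lipschitz gradients leaves a conflict at almost every trade-off. For regularity $C^{r-1,1}$ with integer $r\ge2$, the exact condition is $p>r(T-1)$. In the well-conditioned parameters, plain gradient descent with weights bounded away from zero increases no loss and converges locally at a linear rate to the Pareto set. The change of parameters depends on the losses, so the result is an existence theorem and not a training algorithm.

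## 1. Introduction

Multi-task learning fits one set of parameters to several losses. Usually no parameter is best for all of them, and training ends at a trade-off. The standard account attributes the difficulty of such training to task gradients that point against each other or differ greatly in size [24].

There are two kinds of remedy. Gradient manipulation corrects the gradients at every step [15, 19, 24], usually with one backward pass per task. Architectural methods change the model so that fewer conflicts occur [12, 21].

Senushkin et al. [20] give both a common target: the condition number $\kappa$ of the gradient matrix should be close to one. Their method, Aligned-MTL, replaces all singular values of this matrix by the smallest one. Its convergence proof assumes that $\kappa$ stays bounded during training.

This raises a basic question. *Can a model whose tasks really compete have a stable gradient system all the way to its Pareto front?* The natural answer is no. On the front the gradients are linearly dependent, so a bounded $\kappa$ forces all of them to vanish. Yet the losses must vary along the front.

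We show that the answer is yes for Lipschitz gradients, the regularity assumed in [20], and we find exactly when. Near a regular piece of the Pareto set (Definition 1), a change of parameters can remove conflicts and dominance if and only if the Hessian of the weighted loss has rank at least $2T-1$. For strongly convex losses, this rank is the number of parameters.

Above the threshold, the Gram matrix of the gradients can be brought arbitrarily close to any prescribed positive definite shape throughout a neighborhood of that piece. The attainable losses do not change, and no parameter moves by more than $\varepsilon$. Thus cosines, norm ratios and condition numbers need not reveal a trade-off, even when they are known on the entire neighborhood. The overall gradient scale in our construction is, up to constants, the one chosen by Aligned-MTL.

## 2. Related Work

MGDA-UB [19], PCGrad [24], CAGrad [15] and Aligned-MTL [20] compute an update from the task gradients. General convergence analyses of such rules appear in [10, 17]. These works take the parameterization as given. RotoGrad [12] and Recon [21] modify the network to reduce conflicts, while Kurin et al. [14] question the empirical benefit of gradient manipulation. Dinh et al. [4] use reparameterization to change the sharpness of a minimum. Similarly, a linear map can orthonormalize independent gradients at one point. The difficulty in our problem is to do so on a whole region, including the points where the gradients are dependent, while keeping them Lipschitz.

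The fold structure of regular Pareto sets is known; see Hamada et al. [8]. Whitney [22] found a function that is not constant on an arc of critical points. Sard-type theorems [2, 5, 7] limit this behavior, and our impossibility statement is a short application of them. Maps with bounded condition number are quasiconformal in the sense of Gromov [25].

The closest constructions are snowflake embeddings, due to Assouad [1] and David and Toro [3], and the embeddings of Grushin planes by Wu [23] and Romney and Vellis [18]. For two tasks, our Proposition 1 is close to the last two works. We treat fronts of every dimension in the smallest possible ambient dimension, and then reduce the condition number to $1+\varepsilon$. Two of our tools come from convex integration: the twists of Nash [16] and the corrugations of Kuiper [13]; see also [6]. To our knowledge, the resulting threshold theorem is new.

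## 3. Multi-Task Learning

### 3.1. Notation

Let $L=(L_1,\dots,L_T):\mathbb R^m\to\mathbb R^T$ be $C^\infty$, with $T\ge2$. Its gradient matrix is $G=(\nabla L_1,\dots,\nabla L_T)$. We write $d=T-1$.

A map is $C^{r-1,1}$ if its derivatives of order $r-1$ are locally Lipschitz. Thus $r=2$ means Lipschitz gradients. The relation $f\asymp g$ means $cg\le f\le Cg$ for positive constants $c,C$.

A *reparameterization* is a homeomorphism $\phi$ from an open set $O\subset\mathbb R^m$ onto an open subset of $\mathbb R^m$. It *covers* a set if its image contains that set. We put $\tilde L=L\circ\phi$ and denote its gradient matrix by $\tilde G$. On the region it covers, $\phi$ preserves attainable losses and local Pareto optima.

### 3.2. Trade-offs

**Definition 1.** Let $\mathcal W^+\subset\{\lambda\in\mathbb R^T:\sum_i\lambda_i=1\}$ and $\mathcal Z^+\subset\mathbb R^k$ be open and convex, where $k\ge0$. Let $\theta^*:\mathcal W^+\times\mathcal Z^+\to\mathbb R^m$ be a smooth embedding such that, at every point $\theta^*(\lambda,z)$,

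$$G\lambda=0,\qquad \operatorname{rank}G=T-1,\qquad H:=\sum_i\lambda_i\nabla^2L_i\succeq0,\qquad \operatorname{rank}H=p:=m-k.$$

Let $\mathcal W\subset\mathcal W^+$ and $\mathcal Z\subset\mathcal Z^+$ be compact convex sets with nonempty interiors, with $\mathcal W$ inside the probability simplex. Then $P=\theta^*(\mathcal W\times\mathcal Z)$ is a **regular Pareto patch of rank $p$**.

Each point of $P$ locally minimizes a weighted loss $\lambda^\top L$. The condition on $\operatorname{rank}G$ makes different weights give different loss vectors. The variable $z$ allows for manifolds of minimizers, such as those caused by symmetries.

Suppose that the losses are strongly convex and $\operatorname{rank}G=T-1$ on their Pareto set. By the implicit function theorem, the entire Pareto set is then a regular patch with $p=m$.

## 4. Stability

### 4.1. Condition Number

The stability criterion of [20] is $\kappa(G)=\sigma_{\max}/\sigma_{\min}$, where $\sigma_{\min}$ is the $T$-th singular value. It equals one exactly when the gradients are orthogonal and have equal nonzero norms. We read a bound $\kappa\le K$ as $\sigma_{\max}\le K\sigma_{\min}$, which also makes sense when $G=0$.

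More generally, let $M$ be a positive definite $T\times T$ matrix. A gradient system has *shape $M$ up to $\varepsilon$* at $x$ if, for some scale $\sigma(x)\ge0$,

$$\sigma(x)^2M\preceq\tilde G(x)^\top\tilde G(x)\preceq(1+\varepsilon)^2\sigma(x)^2M.\tag{1}$$

For $M=I$, this says $\kappa\le1+\varepsilon$. For $M$ close to the all-ones matrix and small $\varepsilon$, it says that the gradients are almost equal.

### 4.2. Condition Number on the Pareto Front

Near a regular patch, smooth coordinates in parameter space and in loss space reduce $L$ to

$$(s,z,y)\longmapsto(s,|y|^2),\qquad s\in\mathbb R^d,\quad y\in\mathbb R^{p-d}\tag{2}$$

(Lemma 1). Here $s$ records the trade-off and $|y|^2$ is the gap to the front. Hence $\sigma_{\max}\asymp1$ and $\sigma_{\min}\asymp|y|$. In the original parameters, $\kappa$ tends to infinity along every sequence that approaches the patch.

## 5. Aligned Parameterization

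**Theorem 1.** *Let $P$ be a regular Pareto patch of rank $p$, and let $r\ge2$ be an integer.*

**(a)** *Suppose $p>r(T-1)$. Let $\mathcal K\supset P$ be compact, with linearly independent task gradients on $\mathcal K\setminus P$. For every $M\succ0$ and $\varepsilon>0$, there is a reparameterization $\phi:O\to\mathbb R^m$ covering $\mathcal K$ such that $\tilde L$ is $C^{r-1,1}$ and, at every $x\in O$, we have $|\phi(x)-x|\le\varepsilon$ and (1) holds with*

$$\sigma(x)\asymp\sigma_{\min}\big(G(\phi(x))\big)^{2-2/r}.\tag{3}$$

**(b)** *Suppose $p\le r(T-1)$. Let $\phi$ be any reparameterization covering $P$ for which $\tilde L$ is $C^{r-1,1}$. Then for almost every $\lambda\in\mathcal W$, there is a point of $\phi^{-1}(\theta^*(\lambda,\mathcal Z))$ at which $\kappa(\tilde G)=\infty$ and two nonzero task gradients have cosine at most $-1/(T-1)$.*

By (3), the new gradients vanish only where the old ones were dependent. Part (b) with large $r$ shows that $\tilde L$ cannot be $C^\infty$ in part (a).

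**Remark.** For $r=2$, the scale (3) is that of Aligned-MTL, and near $P$ it is the largest possible up to a constant. Indeed, the gap $t$ to the front is a nonnegative $C^{1,1}$ function of $x$, so $|\nabla t|^2\le Ct$. Lemma 1 gives $\nabla t=\tilde G\lambda$. Hence $\sigma_{\min}(\tilde G)\le C'\sqrt t\asymp\sigma_{\min}(G)$.

The construction has two steps. Both use the following class of maps.

**Definition 2.** Let $\Gamma$ be closed and let $\tau=\operatorname{dist}(\cdot,\Gamma)$. A continuous map $F$ with values in $\mathbb R^T$, defined on an open set where $\tau$ is bounded, is **balanced** if it is smooth off $\Gamma$ and

$$\sigma_{\min}(DF)\ge c\,\tau^{r-1},\qquad\|D^jF\|\le C_j\tau^{r-j}\quad(j\ge1)\qquad\text{off }\Gamma,\tag{4}$$

$$|F(x')-F(x)|\le C|x'-x|^r\qquad\text{for }x\in\Gamma.\tag{5}$$

A balanced map has bounded condition number. It is also $C^{r-1,1}$. To see this, note that (5) gives $DF=0$ on $\Gamma$. By (4) and induction, all derivatives of orders $1,\dots,r-1$ exist and vanish there. Finally, $D^{r-1}F$ is $O(\tau)$ and has bounded derivative off $\Gamma$.

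### 5.1. Folding the Pareto Set

The first step folds the Pareto set at every scale. As the set gets longer, the losses vary more slowly along it.

**Proposition 1.** *Let $n>(r-1)d$ and $\eta>0$. There is a homeomorphism $\psi=(S,Y)$ of $\mathbb R^d\times\mathbb R^n$ that moves points by at most $\eta$, is the identity where $|y|\ge\eta$, and is a diffeomorphism off $\Gamma=\{Y=0\}$. Near $\Gamma$, we have $|Y|\asymp\tau$, and the map $(S,|Y|^r)$ is balanced.*

A volume count explains the threshold. At distance $\tau$ from the Pareto set, each of its $d$ directions must be stretched by $\tau^{1-r}$. A tube of radius $\tau$ around the stretched set has volume about $\tau^{n-(r-1)d}$. This tends to zero exactly when $n+d>rd$.

### 5.2. Gradient Matrix Alignment

The second step improves a bounded condition number to $1+\varepsilon$ with no loss of regularity.

**Proposition 2.** *Let $m>T$, let $\Gamma\subset\mathbb R^m$ be compact, and let $O\Subset O_1$ be bounded open sets. Let $F$ be balanced on $O_1$, let $V\subset O\setminus\Gamma$, and let $0<\varepsilon<1/2$. There is a homeomorphism $\omega$ of $O_1$ such that:*

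1. *$\omega$ is a diffeomorphism off $\Gamma$ and is the identity outside $\bigcup_{x\in V}B(x,\tau(x)/2)$;*
2. *$|\omega(x)-x|\le\varepsilon\tau(x)$;*
3. *$F\circ\omega$ is balanced, with constants independent of $V$, and has condition number at most $1+\varepsilon$ on $V$.*

### 5.3. Smooth Approximation

Stopping the folding at a finite scale gives a smooth model. Its Hessian bound does not depend on where we stop.

**Theorem 2.** *Under the assumptions of Theorem 1(a) with $r=2$, there is $\Lambda<\infty$ with the following property. For every $\delta>0$, some $C^\infty$ diffeomorphism $\phi$ covers $\mathcal K$, moves points by at most $\varepsilon$, and gives $\|\nabla^2\tilde L_i\|\le\Lambda$ for all $i$. It satisfies (1) wherever $\sigma_{\min}(G(\phi(x)))\ge\delta$, and $\|\tilde G(x)\|\le\Lambda\delta$ elsewhere.*

### 5.4. Convergence Analysis

In the aligned parameters, the gradient of a weighted sum needs no correction. One reparameterization serves all the weight vectors below.

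**Theorem 3.** *Take $\phi$ from Theorem 1(a) with $r=2$, $M=I$ and $\varepsilon\le1/(8T)$. Let $\phi(x^*)=\theta^*(\lambda,z)$ with $(\lambda,z)$ interior to $\mathcal W\times\mathcal Z$. There are a neighborhood of $x^*$ and constants $\alpha_0,c,C>0$ with the following property.*

*Let $w$ be a probability vector with $\min_iw_i\ge8\varepsilon$, and let $0<\alpha\le\alpha_0$. From any $x_0$ in the neighborhood, gradient descent $x_{j+1}=x_j-\alpha\nabla(w^\top\tilde L)(x_j)$ satisfies*

$$\tilde L(x_j)-\tilde L(x_{j+1})=\alpha\,\sigma(x_j)^2(w+e_j),\qquad|e_j|\le4\varepsilon.\tag{6}$$

*Moreover, $|x_j-x_\infty|\le C(1-c\alpha)^j$ for a point $x_\infty$ with $\phi(x_\infty)\in P$.*

So no loss ever increases, and the total improvement is shared among the tasks in the proportions $w$, up to an error of $4\varepsilon$.

**Remark.** The limit need not minimize $w^\top L$. All task gradients vanish there, so it is stationary for every weight vector. The same happens whenever $\kappa$ stays bounded along iterates that converge to a Pareto-stationary point. Under this assumption, which is used in [20], stationarity of the weighted loss does not identify the prescribed weights.

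## 6. Synthetic Example

Let $L_i(\theta)=|\theta-c_i|^2$ for affinely independent points $c_1,\dots,c_T\in\mathbb R^m$. The Pareto set is their convex hull, and $p=m$.

For two tasks in the plane, every reparameterization with Lipschitz gradients has exactly opposite nonzero gradients at almost every trade-off. For the same tasks in $\mathbb R^3$, there is such a reparameterization of a neighborhood of the Pareto segment in which the gradients differ in direction by less than one degree wherever they are nonzero. In both cases the front is $\sqrt{L_1}+\sqrt{L_2}=|c_1-c_2|$.

## 7. Discussion

The main limitation is that $\phi$ is built from the losses and their Pareto set. We give no efficient way to find it. The constants depend on $L,\mathcal K,M,r,\varepsilon$ and may be very large.

We treat one regular patch together with any compact region of independent gradients. Other singularities and the case $\varepsilon=0$ are not covered. Theorem 3 is local and uses exact gradients.

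## 8. Conclusion

For models with Lipschitz gradients, a regular trade-off among $T$ tasks forces gradient conflicts in every parameterization exactly when the weighted Hessian has rank at most $2T-2$. Above this threshold, the same trade-off is compatible with almost orthogonal gradients and with almost identical ones. In that range, conflicts and dominance near the front are properties of the parameterization.

## References

[1] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.

[2] S. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. AMS*, 1993.

[3] G. David, T. Toro. Reifenberg flat metric spaces, snowballs, and embeddings. *Math. Ann.*, 1999.

[4] L. Dinh, R. Pascanu, S. Bengio, Y. Bengio. Sharp minima can generalize for deep nets. *ICML*, 2017.

[5] A. Ferone, M. Korobkov, A. Roviello. On some universal Morse–Sard type theorems. *J. Math. Pures Appl.*, 2020.

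[6] M. Gromov. *Partial Differential Relations*. Springer, 1986.

[7] P. Hajłasz, M. Korobkov, J. Kristensen. A bridge between Dubovitskiĭ–Federer theorems and the coarea formula. *J. Funct. Anal.*, 2017.

[8] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto. Topology of Pareto sets of strongly convex problems. *SIAM J. Optim.*, 2020.

[9] M. Hirsch. *Differential Topology*. Springer, 1976.

[10] Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452.

[11] W. Hurewicz, H. Wallman. *Dimension Theory*. Princeton, 1941.

[12] A. Javaloy, I. Valera. RotoGrad: Gradient homogenization in multitask learning. *ICLR*, 2022.

[13] N. Kuiper. On $C^1$-isometric imbeddings. *Indag. Math.*, 1955.

[14] V. Kurin et al. In defense of the unitary scalarization for deep multi-task learning. *NeurIPS*, 2022.

[15] B. Liu et al. Conflict-averse gradient descent for multi-task learning. *NeurIPS*, 2021.

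[16] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 1954.

[17] P. Quinton, V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232.

[18] M. Romney, V. Vellis. Bi-Lipschitz embedding of the generalized Grushin plane into Euclidean spaces. *Math. Res. Lett.*, 2017.

[19] O. Sener, V. Koltun. Multi-task learning as multi-objective optimization. *NeurIPS*, 2018.

[20] D. Senushkin, N. Patakin, A. Kuznetsov, A. Konushin. Independent component alignment for multi-task learning. *CVPR*, 2023.

[21] G. Shi et al. Recon: Reducing conflicting gradients from the root for multi-task learning. *ICLR*, 2023.

[22] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1935.

[23] J.-M. Wu. Bilipschitz embedding of Grushin plane in $\mathbb R^3$. *Ann. Sc. Norm. Super. Pisa*, 2015.

[24] T. Yu et al. Gradient surgery for multi-task learning. *NeurIPS*, 2020.

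[25] V. Zorich. Conformality in the sense of Gromov and a generalized Liouville theorem. arXiv:2108.00945.

## Appendix A. Normal Form

**Synopsis.** We justify (2) in a single chart around the patch. Write $n=p-d$ and $s(\ell)=(\ell_i-\ell_T)_{i\le d}$ for $\ell\in\mathbb R^T$.

**Lemma 1.** *The point $\theta^*(\lambda,z)$ locally minimizes $\lambda^\top L$. Its loss vector $\ell(\lambda)$ does not depend on $z$, and $\lambda\mapsto s(\ell(\lambda))$ is a diffeomorphism onto an open set.*

*Define $h$ by $\ell_T(\lambda)=h(s(\ell(\lambda)))$, and define the gap by $t(\ell)=\ell_T-h(s(\ell))$. Then $\nabla t(\ell)$ is the weight vector corresponding to $s(\ell)$. A neighborhood of $P$ has a smooth chart $\Theta$ with*

$$L(\Theta(s,z,y))=(s,0)+\big(h(s)+|y|^2\big)\mathbf 1,\qquad y\in\mathbb R^n,$$

*in which $\{y=0\}$ lies in the image of $\theta^*$.*

**Proof.** Differentiating $G\lambda=0$ gives

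$$H\,\partial_z\theta^*=0,\qquad H\dot\theta=-G\dot\lambda,$$

where $\sum_i\dot\lambda_i=0$ and $\dot\theta=\partial_\lambda\theta^*\dot\lambda$.

The first identity shows that $\ker H$ is the tangent space of the critical manifold $\theta^*(\lambda,\cdot)$. The Hessian is positive definite transversally, which gives local minimality. The second identity gives $\operatorname{range}G\subset\operatorname{range}H$. Hence $G^\top\partial_z\theta^*=0$, and $\ell$ does not depend on $z$.

Since $\ker G=\mathbb R\lambda$, we have $G\dot\lambda\ne0$ for $\dot\lambda\ne0$. Therefore

$$\sum_{i\le d}\dot\lambda_i\dot s_i=\dot\lambda^\top G^\top\dot\theta=-\dot\theta^\top H\dot\theta<0.$$

The map $\lambda\mapsto s$ thus has invertible derivative and is strictly monotone on a convex set, so it is a diffeomorphism. Also $\lambda^\top\dot\ell=0$. This gives $\nabla h=-(\lambda_1,\dots,\lambda_d)$ and $\nabla t=\lambda$.

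Extend $z$ smoothly off the image of $\theta^*$. That image is contractible, so its normal bundle is trivial. We can therefore complete $(s\circ L,z)$ to coordinates near $P$ by functions $y$ that vanish on it.

For fixed $(s,z)$, the function $t\circ L$ differs from $\lambda^\top L$ by a constant. It has a nondegenerate minimum, equal to zero, at $y=0$. Taylor's formula gives $t\circ L=y^\top Q(s,z,y)y$ with $Q$ smooth and positive definite. Replace $y$ by $Q^{1/2}y$. ∎

## Appendix B. Folding the Pareto Set

**Synopsis.** Lemma 2 packs a long tube efficiently but distorts it by a constant factor. Lemma 3 resets the distortion at a constant cost in radius. The strict inequality $n>(r-1)d$ pays for this cost, so the two operations can be repeated indefinitely.

We work in $\mathbb R^d\times\mathbb R^n$, where $n\ge2$. Put $N_\rho=\{|y|\le\rho\}$ and $\mathsf S_a(s,y)=(s/a,y)$. We call $N_0$ the *core*.

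A *move* is a diffeomorphism $R$ that is the identity outside $N_1$ and for which $R-\mathrm{id}$, all its derivatives, and $(DR)^{-1}$ are bounded. A family of moves is *uniform* if each of these bounds is common to the family. Moves are closed under composition. They are also closed under $R\mapsto JRJ^{-1}$, where $J$ rescales the $s$-coordinates and multiplies $y$ by a number in $(0,1]$.

For a field $g$ of positive definite matrices, write $E^*g=DE^\top(g\circ E)DE$. Call $g$ *$C$-bounded* if it is $C$-Lipschitz and $C^{-1}I\preceq g\preceq CI$.

**Lemma 2.** *There is $C_0=C_0(d,n)$ with the following property. For every large $a$, there is a move $W$ such that $E_1=W\circ\mathsf S_{a^n}$ satisfies*

$$\|(DE_1)^{\pm1}\|\le C_0,\qquad\|D^2E_1\|\le C_0a^d\qquad\text{on }N_{a^{-d}/C_0}.$$

**Proof.** We first work in the plane. Take a periodic meander made of vertical segments at spacing $1/(2a)$. Join them alternately at the top and bottom by copies of a fixed smooth U-turn, scaled by $1/a$. Choose the segment length so that one period has length one. The curve then fits in $|y|<1/2$, and its arclength parameterization satisfies $\gamma(u+1)=\gamma(u)+(1/a,0)$.

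Let $\nu$ be its oriented unit normal. For an absolute $c>0$, the map $e(u,y)=\gamma(u)+y\nu(u)$ embeds the strip $|y|\le c/a$ in $|y|<1$, with

$$\|(De)^{\pm1}\|\le2,\qquad\|D^2e\|=O(a).$$

The map $(s,y)\mapsto e(as,y)$ descends to the cylinder $(\mathbb R/a^{-1}\mathbb Z)\times(-1,1)$. There it is an orientation-preserving embedding of a closed annulus whose central circle winds once. It is isotopic to the inclusion, by the classification of simple closed curves on a cylinder and uniqueness of tubular neighborhoods.

Extend this isotopy with compact support [9] and lift it to the plane. We obtain periodic diffeomorphisms $\beta_t$, equal to the identity for $|y|\ge1$, with $\beta_0=\mathrm{id}$. On the strip, $\beta_1\circ\mathsf S_a=e$, after translating $e$ by whole periods if necessary.

Now set $\ell_i=(c/a)^{i-1}/(2\sqrt n)$. For $i\le d$ and $l\le n$, let $e_{il}$ act on the pair $\xi=(s_i,y_l)$ by

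$$\xi\longmapsto\ell_i\,\beta_\chi(\mathsf S_a\xi/\ell_i).$$

Here $\chi\in[0,1]$ is a smooth function of the other $y$-coordinates. It equals one when they are all at most $\ell_1$ in absolute value, and zero when one of them exceeds $2\ell_1$. Each $e_{il}$ is division of $s_i$ by $a$, followed by a move. Hence

$$E_1=(e_{11}\circ\dots\circ e_{1n})\circ\dots\circ(e_{d1}\circ\dots\circ e_{dn})$$

has the form $W\circ\mathsf S_{a^n}$.

The $i$-th group maps $\{|y|_\infty\le\ell_{i+1}\}$ into $\{|y|_\infty\le\ell_i\}$. On this set, each of its factors acts as a rescaled copy of $e$ on its strip. The chain rule gives the stated bounds on $\{|y|_\infty\le\ell_{d+1}\}$. ∎

**Lemma 3.** *For every $C$ there are $\mu,C'\ge1$, $\rho\in(0,1]$ and a uniform family of moves with the following property. If $g$ is $C$-bounded on $N_1$, then for some $R$ in the family, $(R\circ\mathsf S_\mu)^*g$ is $C'$-Lipschitz and lies between $I/2$ and $2I$ on $N_\rho$.*

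**Proof.** Fix a cutoff $\chi(y)$ supported in $|y|<1$ and equal to one near zero. Choose $\mu^2\ge10C$. We use two operations, each of which replaces the current metric by its pullback under a move.

*Normal correction.* Mollify $g(s,0)$ at a fixed small scale to obtain $\bar g(s)$. Put

$$A=-\bar g_{ss}^{-1}\bar g_{sy},\qquad B=(\bar g_{yy}-\bar g_{ys}\bar g_{ss}^{-1}\bar g_{sy})^{-1/2}.$$

Apply the time-one flow of $\chi(y)\,(0,(\log B(s))y)$, followed by that of $\chi(y)\,(A(s)y,0)$. This move fixes the core pointwise and has derivative $\begin{pmatrix}I&AB\\0&B\end{pmatrix}$ there. On the core it leaves $g_{ss}$ unchanged. With a small enough mollification scale, it brings $g$ as close as we wish to $g_{ss}\oplus I$ there.

*Twist in direction $i$.* After a normal correction, use the time-one flow of

$$\chi(y)\,\frac{\mu}{K}\,(0;\cos Ks_i,\sin Ks_i,0,\dots,0).$$

For large $K$, this displaces the core by $\mu/K$. It adds a $y$-vector of length $\mu$ to the $i$-th tangent vector and leaves the other tangent vectors unchanged. With an accurate correction and large $K$, the new tangential block is as close as we wish to $g_{ss}+\mu^2e_ie_i^\top$.

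In both operations, the choices and all bounds on the move depend only on $\mu$, the required accuracy and the current boundedness constant. The same is true of the next boundedness constant. So finitely many operations produce a uniform family.

Correct and twist for $i=1,\dots,d$, and then correct once more. We can arrange that the metric on the core is within $1/10$ of $(g_{ss}+\mu^2I)\oplus I$, where $g_{ss}$ is the original block. After pulling back by $\mathsf S_\mu$, it is within $1/5$ of $I$. Its uniform Lipschitz bound gives $\rho$. ∎

Call a diffeomorphism $f$ of $\mathbb R^{d+n}$ *good* if $Df^\top Df$ is $2$-bounded on $N_1$.

**Lemma 4.** *Let $n>(r-1)d$. There are $b\ge8$ and a uniform family of moves with the following property. Put $\Delta(s,y)=(b^{-r}s,b^{-1}y)$. For every good $f$, some $R$ in the family makes $b\,f\circ R\circ\Delta$ good.*

**Proof.** Put $g=Df^\top Df$ and $\rho_1=a^{-d}/C_0$. By Lemma 2, the metric $g_1(x)=(E_1^*g)(\rho_1x)$ is $C$-bounded on $N_1$, with $C$ independent of $a$ and $f$. Apply Lemma 3 to $g_1$ and write $E_2=R_2\circ\mathsf S_\mu$ for the resulting map. The constants $\mu,\rho,C'$ do not depend on $a$.

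Define $b$ by $b^{r-1}=\mu a^n$. Put $J=\rho_1\mathsf S_{a^n}$ and $R=W\circ JR_2J^{-1}$. Then

$$R(\Delta x)=E_1\big(\rho_1E_2(x/(b\rho_1))\big).$$

Consequently, the metric of $b\,f\circ R\circ\Delta$ at $x$ is $(E_2^*g_1)(x/(b\rho_1))$. It is $2$-bounded on $N_1$ once $b\rho_1\ge\max(1/\rho,C')$. Since

$$b\rho_1\asymp a^{\,n/(r-1)-d}\longrightarrow\infty,$$

one sufficiently large $a$ works for all $f$. ∎

**Proof of Proposition 1.** Start from $f_0=\mathrm{id}$ and use Lemma 4 to define $f_{j+1}=b\,f_j\circ R_j\circ\Delta$.

*Derivative bounds.* Since $f_j$ and $f_{j+1}$ are good, $\|D(R_j\circ\Delta)\|\le2/b$ on $N_1$. Let $l\ge2$, and suppose that the derivatives of $f_j$ of orders $1,\dots,l-1$ are bounded on $N_1$ uniformly in $j$. The chain rule gives

$$\sup_{N_1}\|D^lf_{j+1}\|\le b(2/b)^l\sup_{N_1}\|D^lf_j\|+C_l.$$

As $b(2/b)^l\le1/2$, the derivatives of order $l$ are uniformly bounded too. Thus $f_j$ and $f_j\circ R_j$ on $N_1$, and their inverses on the images, have uniformly bounded derivatives of every positive order.

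*The limit.* Put $\Psi_j=b^{-j}f_j\circ\Delta^{-j}$ and $\psi_j=\Psi_j^{-1}=(S_j,Y_j)$. Then

$$\Psi_{j+1}=\Psi_j\circ\Delta^jR_j\Delta^{-j}.$$

Hence $\Psi_{j+1}=\Psi_j$ outside $N_{b^{-j}}$, and

$$|\Psi_{j+1}-\Psi_j|\le Cb^{-j},\qquad|Y_{j+1}-Y_j|\le Cb^{-j},\qquad|S_{j+1}-S_j|\le Cb^{-rj}.\tag{7}$$

Both sequences converge uniformly, so their limits $\Psi$ and $\psi=(S,Y)$ are mutually inverse homeomorphisms. They are the identity outside $N_1$ and have bounded displacement. Since $\Psi=\Psi_j$ outside $N_{b^{-j}}$, the map $\psi$ is a diffeomorphism off $\Gamma$, and

$$\{|Y|\le b^{-j}\}=\Psi_j(N_{b^{-j}}).$$

*Condition (4).* Write $F_0(s,y)=(s,|y|^r)$ and $F=F_0\circ\psi$. On the shell $b^{-j-1}<|Y|\le b^{-j}$,

$$\psi(x)=\Delta^j(f_j\circ R_j)^{-1}(b^jx),\qquad F(x)=b^{-rj}F_0\big((f_j\circ R_j)^{-1}(b^jx)\big).$$

The argument of $F_0$ lies in $b^{-1}<|y|\le1$. There $F_0$ has bounded derivatives, and its smallest singular value is bounded below. This proves (4) with $|Y|$ in place of $\tau$.

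The same formula bounds $DY$ off $\Gamma$. Since $Y$ is continuous and vanishes on $\Gamma$, it is Lipschitz, so $|Y|\le C\tau$. Conversely, goodness of $f_j$ and (7) give $|\Psi(s,y)-\Psi(s,0)|\le Cb^{-j}$ for $|y|\le b^{-j}$. Thus $\tau\asymp|Y|$.

*Condition (5).* Let $x\in\Gamma$ and let $x'$ be close to $x$. The segment between them lies in $\{|Y|\le b^{-j}\}$ for some $j$ with $b^{-j}\asymp|x-x'|$. On that set,

$$\psi_j=\Delta^jf_j^{-1}(b^j\,\cdot\,),\tag{8}$$

so $\|DS_j\|\le Cb^{j-rj}$. With (7), this gives $|S(x')-S(x)|\le Cb^{-rj}$. Also $|Y(x')|^r\le b^{-rj}$.

Finally, conjugate $\psi$ by a homothety to make its displacement and the radius of its support smaller than $\eta$. ∎

## Appendix C. Gradient Matrix Alignment

**Synopsis.** We find a loop of rank-one perturbations that has mean zero and improves the conditioning at every point of the loop. Rapid oscillations realize this loop by a change of parameters.

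For a $T\times m$ matrix $A$ of rank $T$, let $\Pi$ be the orthogonal projection onto its row space. Define

$$\Phi(A)=\log\frac{\operatorname{tr}AA^\top}{T}-\frac1T\log\det AA^\top,\qquad E=\frac{A^\top A}{\operatorname{tr}A^\top A}-\frac{\Pi}{T}.$$

Let $e_1,\dots,e_T$ be the eigenvalues of $E$ on the row space. Then $\sum_ie_i=0$ and $\Phi=-\frac1T\sum_i\log(1+Te_i)$. We can therefore fix $\varepsilon_0,\delta\in(0,1)$ such that:

- $\Phi\le\varepsilon_0$ implies $\kappa\le1+\varepsilon$;
- $\Phi\ge\varepsilon_0/2$ implies $\max_ie_i\ge\delta$ and $\min_ie_i\le-\delta$.

Replacing $A$ by $A(I+X)$, with $\|X\|\le1/2$, changes $\Phi$, $\Pi$ and $E$ by $O(\|X\|)$ uniformly in $A$. This holds because $A^\top A$ changes by a congruence and the row space is mapped by $I+X^\top$.

**Lemma 5.** *Let $m>T$. There are $a_0,\zeta>0$, depending only on $\delta,m,T$, with the following property. If $\Phi(A_0)\ge\varepsilon_0/2$, there are a unit vector $\nu$ and smooth vector functions $u,q$ of $(E,\Pi)$ such that*

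$$\Phi\big(A(I+v\nu^\top)\big)\le\Phi(A)-\frac{\delta a^2}{8},\qquad v=a\cos t\;u+\frac{\delta a^2}{8}\cos2t\;q.$$

*This holds for all $A=A_0(I+X)$ with $\|X\|\le\zeta$, all $0\le a\le a_0$ and all real $t$. The functions $u,q$ and their derivatives have bounds independent of $A_0$.*

**Proof.** Let $v$ be a small vector in the row space of $A$, and let $\nu$ be a unit vector. Put $\bar\nu=\Pi\nu$ and $B=v\bar\nu^\top+\bar\nu v^\top+vv^\top$. The Gram matrix of $A(I+v\nu^\top)$ is $A(I+B)A^\top$. So the change in $\Phi$ equals

$$\log\Big(1+\operatorname{tr}(EB)+\frac{\operatorname{tr}B}{T}\Big)-\frac1T\log\det(I+B).$$

Use $x-x^2\le\log(1+x)\le x$ for small $x$, together with $T\ge2$ and $\|B\|_F\le2|v||\bar\nu|+|v|^2$. The change is at most

$$2\langle E\nu,v\rangle+\langle Ev,v\rangle+2|\bar\nu|^2|v|^2+O(|v|^3).\tag{9}$$

Let $\xi_+$ and $\xi_-$ be unit eigenvectors for the largest and smallest eigenvalues of $E(A_0)$. Let $\xi_0$ be a unit vector in $\ker A_0$. Set

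$$\nu=\sqrt{\delta/8}\;\xi_++\sqrt{1-\delta/8}\;\xi_0.$$

At $A_0$, we have

$$|E\nu|\ge\delta\sqrt{\delta/8},\qquad\xi_-\perp E\nu,\qquad\langle E\xi_-,\xi_-\rangle+2|\bar\nu|^2\le-3\delta/4.$$

At a nearby $A$, put $q=E\nu/|E\nu|^2$. Let $u$ be the normalized projection of $\xi_-$ onto the part of the row space orthogonal to $E\nu$. For small $\zeta$, these functions have the required bounds, and

$$\langle Eu,u\rangle+2|\bar\nu|^2\le-\delta/2.$$

For the stated $v$, expression (9) is therefore at most

$$\frac{\delta a^2}{4}\cos2t-\frac{\delta a^2}{2}\cos^2t+O(a^3)=-\frac{\delta a^2}{4}+O(a^3).$$

Choose $a_0$ small. ∎

**Proof of Proposition 2.** We describe one round. It preserves balance and replaces a bound $\Phi\le K$ on $V$ by $\Phi\le\max(K-\gamma,\varepsilon_0)$. Here $\gamma>0$ depends only on $\delta,m,T$. By (4), $\Phi$ is initially bounded, so a fixed finite number of rounds suffices.

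*The cover.* Take a small $c\le1/10$. Choose a maximal family of disjoint balls $B(x_i,\rho_i/8)$ with $x_i\in V$ and $\rho_i=c\tau(x_i)$. Put $B_i=B(x_i,\rho_i)$. For small $c$, these balls lie in $O_1\setminus\Gamma$.

Intersecting balls have radii within a factor of two. Hence the balls $\frac12B_i$ cover $V$, and the family is locally finite off $\Gamma$. A volume count and greedy coloring split it into $N=N(m)$ classes of pairwise disjoint balls.

Discard $B_i$ if $\Phi(DF(x_i))<\varepsilon_0/2$. For each remaining ball, apply Lemma 5 with $A_0=DF(x_i)$ to obtain $\nu_i,u_i,q_i$. Let $\chi_i\in[0,1]$ be a rescaled copy of a fixed bump function, supported in $B_i$ and equal to one on $\frac12B_i$.

*The oscillations.* Put $F^0=F$ and $F^l=F^{l-1}\circ\omega_l$ for $l=1,\dots,N$. On a remaining ball $B_i$ of class $l$, define

$$\omega_l(x)=x+\frac{\rho_i}{K_l}\Big(a\chi_i\sin t\;u_i+\frac{\delta a^2\chi_i^2}{16}\sin2t\;q_i\Big),\qquad t=\frac{K_l\,\nu_i^\top x}{\rho_i}.$$

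Here $u_i,q_i$ are evaluated at $DF^{l-1}(x)$. Elsewhere $\omega_l$ is the identity.

Suppose that $F^{l-1}$ is balanced and that its Jacobians on $B_i$ lie in the range of Lemma 5. By (4), the $j$-th derivatives of $u_i,q_i,\chi_i$ with respect to $x$ are $O(\rho_i^{-j})$. Thus

$$D\omega_l=I+v\nu_i^\top+O(1/K_l),\qquad\|D^j\omega_l\|\le C_j\tau^{1-j},$$

where $v$ is the loop of Lemma 5 with amplitude $a\chi_i$. The constant in $O(1/K_l)$ does not depend on $i$ or $K_l$.

For small $a$ and large $K_l$, we have $\|D\omega_l-I\|\le1/2$, so $\omega_l$ is a diffeomorphism of each ball. Its displacement is $O(\tau/K_l)$. The chain rule now shows that $F^l$ is balanced.

A right inverse of $DF^{l-1}$ has norm $O(\tau^{1-r})$. Together with (4), this gives

$$DF^l(x)=DF^{l-1}(x)\,(I+v\nu_i^\top)\,\big(I+O(1/K_l)\big).\tag{10}$$

In the same way, $DF(x)=DF(x_i)(I+O(c))$ on $B_i$.

*Choice of constants.* First choose $a\le a_0$ with $Na$ sufficiently small compared with $\zeta$. This choice does not depend on $F$. Next choose $c$ small. Then choose $K_1,\dots,K_N$ large, in this order.

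By (10) and induction, every Jacobian used on $B_i$ stays in the range of Lemma 5. We can also make the total effect on $\Phi$ of the $O(1/K_l)$ terms smaller than $\min(\gamma,\varepsilon_0/4)$, where $\gamma=\delta a^2/16$.

*The gain.* Apart from these errors, no step increases $\Phi$ at any point. Let $x\in V\cap\frac12B_i$. If $B_i$ was kept, its step lowers $\Phi$ at $x$ by at least $2\gamma$, so the net decrease is at least $\gamma$. If $B_i$ was discarded, the initial value at $x$ is at most $3\varepsilon_0/4$ for small $c$, so the final value is at most $\varepsilon_0$.

Large frequencies also make the total displacement over all rounds at most $\varepsilon\tau$. None of the constants depends on $V$. ∎

## Appendix D. The Threshold

**Proof of Theorem 1(a).** We have $n=p-d>(r-1)d$ and $m\ge2T-1>T$.

Restrict the chart of Lemma 1 to a relatively compact tube $\mathcal C=\Theta(D\times\{|y|<\rho\})$ containing $P$, where $D\subset\mathbb R^{d+k}$ is open. The points outside $\mathcal C$ with dependent gradients form a closed set disjoint from $\mathcal K$. Choose bounded open sets $\mathcal K\subset O\Subset O_1$ such that $\overline{O_1}$ misses this closed set. In particular, $\overline{O_1}$ has positive distance from the rim $\Theta(\partial D\times\{0\})$.

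Take $\psi=(S,Y)$ from Proposition 1, with $\eta$ small compared with $\rho$ and with that distance. Let $\varrho$ be a radial homeomorphism of $\mathbb R^n$ that is a diffeomorphism off zero, equals $|y|^{r/2-1}y$ near zero, and is the identity for $|y|\ge\eta$. For $r=2$, take $\varrho=\mathrm{id}$.

Near $\overline{O_1}$, define $\phi_1$ to be the identity outside $\mathcal C$. Inside $\mathcal C$, define it in the chart by

$$(s,z,y)\longmapsto\big(S(s,y),\,z,\,\varrho(Y(s,y))\big).$$

Since we stay away from the rim, the two definitions agree near $\partial\mathcal C$, and points of $\mathcal C$ remain in $\mathcal C$. Thus $\phi_1$ is a reparameterization with displacement $O(\eta)$.

Let $\Gamma$ now denote the closure of $\{Y=0\}\cap\mathcal C$ in parameter space. Near $\Gamma\cap\overline{O_1}$,

$$L\circ\phi_1=(S,0)+\big(h(S)+|Y|^r\big)\mathbf 1.$$

Balance is preserved by adding the variables $z$ and by smooth changes of coordinates on compact sets. Away from $\Gamma$, the map $L\circ\phi_1$ is a smooth submersion. Hence $F=M^{-1/2}L\circ\phi_1$ is balanced on $O_1$.

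Apply Proposition 2 with $V=O\setminus\Gamma$ and a sufficiently small tolerance. Put $\phi=\phi_1\circ\omega$ on $O$. Its displacement is as small as we wish, so it covers $\mathcal K$ by Brouwer's theorem. The map $\tilde L$ is balanced and hence $C^{r-1,1}$.

Inequality (1) holds with $\sigma=\sigma_{\min}(D(F\circ\omega))\asymp\tau^{r-1}$; on $\Gamma$ all its terms vanish. Finally, Lemma 1 and $|Y|\asymp\tau$ give $\sigma_{\min}(G\circ\phi)\asymp\tau^{r/2}$. This proves (3). ∎

**Proof of Theorem 2.** In the preceding proof, replace $\psi$ by the smooth approximation $\psi_j$ of Appendix B, conjugated by the same homothety. This changes $\phi_1$ only where $\tau\le C_1b^{-j}$. Where it changes, (8) with $r=2$ shows that the losses have gradients $O(b^{-j})$ and Hessians $O(1)$, uniformly in $j$.

Apply Proposition 2 to the original $F$ with $V=O\cap\{\tau>2C_1b^{-j}\}$. The resulting $\omega$ is smooth and acts only where the two versions of $\phi_1$ agree. Its bounds do not depend on $j$. We obtain a uniform Hessian bound, and (1) and (3) hold on $V$. On $O\setminus V$, both $\|\tilde G\|$ and $\sigma_{\min}(G\circ\phi)$ are $O(b^{-j})$. Take $j$ large enough that these are smaller than $\delta$. ∎

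For the converse we use a known Sard-type theorem. Here $\mathcal H^k$ is Hausdorff measure, and $\mathcal H^0$ is counting measure.

**Lemma 6** (rank-zero case of [5, 7]). *Let $O\subset\mathbb R^m$ be open and let $f:O\to\mathbb R^d$ be $C^{r-1,1}$, with $r\ge2$. If $k\ge\max(m-rd,0)$, then*

$$\mathcal H^k\big(f^{-1}(s)\cap\{Df=0\}\big)=0\qquad\text{for almost every }s\in\mathbb R^d.$$

We recall the short proof in the main case $r=2$.

**Proof for $r=2$.** Fix a compact set $Z\subset\{Df=0\}$ and a fine grid of mesh $\ell$. For each cube $Q$ meeting $Z$, put $a_Q=\ell^{-1}\sup_Q\|Df\|$. These numbers are uniformly bounded, and $f(Q)$ has volume $O((a_Q\ell^2)^d)$.

Let $n_\ell(s)$ count such cubes with $s\in f(Q)$. Since $k+2d\ge m$,

$$\int\ell^kn_\ell(s)\,ds\le C\sum_Qa_Q^d\,\ell^m.$$

At almost every point of $Z$, the Lipschitz map $Df$ has derivative zero. Hence $\sum_Qa_Q^d\mathbf 1_Q\to0$ almost everywhere as $\ell\to0$. The right side then tends to zero by dominated convergence. Fatou's lemma gives $\liminf\ell^kn_\ell(s)=0$ for almost every $s$. Exhaust $\{Df=0\}$ by compact sets. ∎

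**Proof of Theorem 1(b).** Apply Lemma 6 to $f=s\circ\tilde L$. Its hypothesis holds because $k=m-p\ge m-rd$.

For $\lambda\in\mathcal W$, the set $\phi^{-1}(\theta^*(\lambda,\mathcal Z))$ is a topological $k$-cell inside $f^{-1}(s(\ell(\lambda)))$. Every topological $k$-cell has positive $\mathcal H^k$ measure [11, Chapter VII]. By Lemma 1, $\lambda\mapsto s(\ell(\lambda))$ is a diffeomorphism. So for almost every $\lambda$, this cell contains a point $x$ with $\tilde G(x)\ne0$.

We may assume that all $\lambda_i$ are positive. The point $x$ locally minimizes $\lambda^\top\tilde L$, so $\tilde G(x)\lambda=0$ and $\kappa=\infty$.

Write this relation as $\sum_ic_iu_i=0$, where the $u_i$ are the normalized nonzero gradients and $c_i>0$. Relabel so that $c_1$ is largest. Then

$$c_1=-\sum_{i\ne1}c_i\langle u_1,u_i\rangle.$$

The sum has at most $T-1$ terms, so $\langle u_1,u_i\rangle\le-1/(T-1)$ for some $i$. ∎

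## Appendix E. Convergence Analysis

**Proof of Theorem 3.** Let $t$ be the gap from Lemma 1. Choose a small ball $B$ around $x^*$ on which $\tilde G$ is $\Lambda$-Lipschitz. We also require $\tilde L(B)$ to lie in a convex set on which $\nabla t\in\mathcal W$, and every point of $B$ with zero gap to be mapped into $P$. By (3) and Lemma 1, $\sigma^2\asymp t\circ\tilde L\ge0$ on $B$.

Suppose that $x_j\in\frac12B$. For small $\alpha_0$, the next iterate lies in $B$. Write $\sigma_j=\sigma(x_j)$. Since $|w|\le1$, inequality (1) gives

$$|\tilde G^\top\tilde Gw-\sigma_j^2w|\le3\varepsilon\sigma_j^2,\qquad|x_{j+1}-x_j|\le2\alpha\sigma_j.$$

The Taylor remainder of $\tilde L$ is at most $2\Lambda\alpha^2\sigma_j^2$. Taking $\alpha_0\le\varepsilon/(2\Lambda)$ proves (6).

Every coordinate of $w+e_j$ is at least $4\varepsilon$, and $\nabla t$ is a probability vector. Put $t_j=t(\tilde L(x_j))$. The mean value theorem in loss space gives

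$$t_{j+1}\le t_j-4\varepsilon\alpha\sigma_j^2\le(1-2c\alpha)\,t_j$$

for a constant $c>0$. Hence, for small $\alpha_0$,

$$|x_{j+1}-x_j|\le C\alpha(1-c\alpha)^j\sqrt{t_0}.$$

These lengths sum to at most $C\sqrt{t_0}/c$, whatever the value of $\alpha$. If $x_0$ is close enough to $x^*$, all iterates therefore stay in $\frac12B$ by induction. They converge at the stated rate to a point with zero gap, which $\phi$ maps into $P$. ∎
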